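# About the number of phases of Cancel-and-Tighten

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network with $n$ nodes and $m\ge n$ arcs, the minimum mean cycle-canceling algorithm needs $\Theta(m^2n)$ cancellations in the worst case, grouped into $\Theta(mn)$ phases. Its pricing step is *blind*: it knows which arcs are residual but never reads a flow or a capacity. We ask whether every blind rule must pay this price, and show that it need not. Changing only the Tighten step of Cancel-and-Tighten, we obtain a deterministic blind algorithm that solves the minimum cost flow problem with arbitrary real data in $O(n^2\log^3(2m/n))$ phases. This bound is always $O(mn)$, and on dense networks it saves a factor of $n$ up to logarithms. For $m=O(n^2)$, the runtime is this bound times $O(m\log n)$. We also show that every deterministic blind rule needs at least $n-2$ phases on some instance, for some choice of the canceled cycles.

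*Keywords:* Network flow problem; Cycle canceling; Cancel-and-Tighten; Arc fixing; Least absolute deviations; Complexity analysis

## 1. Introduction

We consider the capacitated minimum cost flow problem on a network with $n$ nodes and $m\ge n$ arcs. Goldberg and Tarjan [7] gave two primal algorithms for it: minimum mean cycle-canceling (MMCC) and Cancel-and-Tighten. The latter performs $O(mn\log n)$ *phases*, each of which cancels cycles of negative reduced cost arcs under one vector of node potentials. Radzik and Goldberg [12] proved that MMCC performs $\Theta(m^2n)$ iterations in the worst case, which amounts to $\Theta(mn)$ phases. Gauthier, Desrosiers and Lübbecke [6] make the phase the common unit of both algorithms. They compare several Tighten steps, and state a bound of $O(mn)$ phases and $O(m^2n\log n)$ time for Cancel-and-Tighten.

Two observations in [6] prompt our question. First, the number of phases in their experiments depends heavily on how the potentials are updated. Second, residual capacities play no role in the pricing. Call a rule *blind* if its decisions depend only on the graph, the costs, and the sets of residual arcs seen so far. The pricing step of MMCC and all the Tighten steps of [6,7] are blind. Some such restriction is needed to make the choice of potentials a meaningful problem, since a Tighten step could otherwise solve the instance by another method and steer the flow to the answer. *Are $mn$ phases the price of blindness, or only of the Tighten steps tried so far?*

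We prove the latter. Write $\lambda:=\log_2(2m/n)$. For arbitrary real data and any feasible starting solution, we give a deterministic blind Tighten step with which $O(n^2\lambda^3)$ phases and $O(mn^2\lambda^3)$ cancellations suffice (Theorem 1). The Cancel step is unchanged and may pick its cycles arbitrarily. For $m=O(n^2)$, the runtime is $O(mn^2\lambda^3\log n)$ (Theorem 2). The same number of cancellations is achieved by canceling minimum mean cycles for suitably clipped costs (Theorem 3).

To our knowledge, $O(mn)$ phases and $O(m^2n)$ cancellations were the best strongly polynomial bounds for blind rules. Ours are never worse in order of magnitude, and they are better as soon as $m/n\to\infty$. We do not claim the fastest algorithm for the problem. Methods that read capacities and give up primal feasibility need only $O(n^2\log n)$ [5] or $O(m\log n)$ [10] shortest path computations. Capacity-dependent augmentation rules are studied in [3], and almost-linear and near-linear times are known for polynomially bounded integer data [2,15].

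Several ingredients are borrowed. Arc fixing, proximity arguments and the recentering of costs go back to Tardos [14]. Our level update is a weighted form of the one in [7], and the amortization against optimal reduced costs is that of [12]. Discarding many candidates through a median is the prune-and-search idea [8]. Our arc weights come from the forest decomposition of [9], as used in graph sparsification [4]. What we add is to restart the potentials from a least absolute deviations fit of the costs, and to measure the error of this fit by cycle cancellations alone.

Section 2 describes the algorithm. Section 3 analyzes the outer loop and then the cost of a phase. Section 4 concludes.

## 2. Recentered Cancel-and-Tighten algorithm

Let $G=(N,A)$ be a loopless directed graph with $m\ge n\ge2$, where parallel arcs are allowed. We minimize $\sum_e c_ex_e$ subject to flow conservation with given supplies and to bounds $\ell_e\le x_e\le u_e$. We assume that a feasible solution is given and that an optimal one exists. Paths and cycles are directed and simple, and a single node counts as a path. Let $\kappa:=\lceil m/n\rceil$, so that $\log_2\kappa\le\lambda$.

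### 2.1. Residual network and phases

The algorithm maintains a set $E\subseteq A$ of *live* arcs, initially $A$. The other arcs are *fixed*, and each carries the value it has in every optimal solution (Proposition 4). By a *flow* we mean a feasible solution with these values on the fixed arcs.

A live arc $e=(i,j)$ has a forward copy $(i,j)$ of cost $d=c_e$ and a backward copy $(j,i)$ of cost $d=-c_e$. The residual network $G(\mathbf x)$ contains the former if $x_e<u_e$ and the latter if $x_e>\ell_e$. Fixed arcs are left out. For potentials $\pi$ and a copy $a=(i,j)$, the reduced cost is $d^\pi_a:=d_a-\pi_i+\pi_j$, and $c^\pi_e$ is defined likewise.

A flow is *$\varepsilon$-optimal for $\pi$* if $d_a^\pi\ge-\varepsilon$ throughout $G(\mathbf x)$. When $\varepsilon>0$, we then call $(\mathbf x,\pi,\varepsilon)$ a *certificate*. In the notation of [6], $-\varepsilon$ is a lower bound on the optimality parameter $\mu$.

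For the analysis, fix an optimal primal–dual pair $(\mathbf x^*,\pi^*)$ of the original problem and put $c^*:=c^{\pi^*}$. At all times, $\mathbf x^*$ is a flow and is $0$-optimal for $\pi^*$. We use flow decomposition in the following form.

**Proposition 1** (see [1, Theorem 3.7]). *For flows $\mathbf x$ and $\mathbf x'$, the difference $\mathbf x'-\mathbf x$ is a nonnegative circulation on $G(\mathbf x)$. Its support is a union of cycles whose reverses lie in $G(\mathbf x')$, and it contains every arc of $G(\mathbf x)$ that is missing from $G(\mathbf x')$.*

An arc of $G(\mathbf x)$ is *admissible* if $d^\pi_a<0$.

**Definition 1.** A *phase* consists of a Cancel step and a Tighten step. The Cancel step repeatedly pushes as much flow as possible around some cycle of admissible arcs, until the admissible network is acyclic. The Tighten step chooses new potentials and may fix arcs.

A cancellation removes at least one admissible arc and creates only arcs of positive reduced cost. A phase therefore has at most $m$ cancellations, each of which strictly improves the objective.

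### 2.2. Tighten step

**Weighted levels.** *Surrogate costs* are any costs $\tilde d\ge d$ on the copies of the live arcs. They guide the Tighten step only, and admissibility always refers to $d$.

Procedure $\mathrm{Refine}(H)$ first records the *violations* $v_a:=\max\{0,-\tilde d^\pi_a\}$ of the arcs in $G(\mathbf x)$, with $v_a:=0$ for all other copies. It then runs $H$ phases without changing $v$. After each Cancel step, it computes the largest value $L_j$ of $v(P)$ over the admissible paths $P$ ending at $j$, and sets
$$\pi_j\leftarrow\pi_j+L_j/H\qquad\forall j\in N.$$
We call $\mathrm{Refine}(2n)$ a *halving*.

**Arc fixing.** Given a certificate $(\mathbf x,\pi,\varepsilon)$, an arc stays live if one of its copies lies on a cycle $W$ of $G(\mathbf x)$ with
$$d(W)+\varepsilon|W|\le n\varepsilon. \tag{1}$$
The cycle may consist of the two copies of one arc. All other arcs are fixed at their current values.

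**Center.** A *center* is a vector $\sigma$ of potentials that minimizes $\sum_{e\in E}|c^\sigma_e|$. For an $\varepsilon$-optimal flow $\mathbf x$, let
$$\Delta(\mathbf x,\varepsilon):=\max\{-d^\sigma(P)-\varepsilon|P| : P\text{ a path of }G(\mathbf x)\}\ge0 .$$
The *error* of the center is $D:=\Delta(\mathbf x^*,0)$. The algorithm does not know $D$, but it can compute $\Delta$ for the certificate at hand.

**Radii.** Suppose that $k\ge1$ live arcs have $c^\sigma_e\ne0$, and let $\gamma$ be the least nonzero $|c_e^\sigma|$ among them. Put $K:=\min\{k,\kappa\}$ and
$$F(r):=\sum_{e\in E}\min\{|c^\sigma_e|/r,\,1\},\qquad r>0.$$
This function is continuous and non-increasing. On $[\gamma,\infty)$ it decreases strictly from $k$ towards $0$. With $M:=2K-2$, define the *radii* $r_0>\dots>r_M\ge\gamma$ by
$$F(r_g)=1+g/2 .$$
Then $r_0=\sum_{e\in E}|c^\sigma_e|$ and $F(r_M)=K$. If $k<\kappa$, then $r_M=\gamma$.

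**Probes.** For a radius $r$, a copy $a$ is *clipped* if $d^\sigma_a<-2r$. Procedure $\mathrm{Probe}(r)$ uses the surrogate costs defined by
$$\tilde d^\sigma_a=\max\{d_a^\sigma,\,-2r\}.$$
It keeps the current flow, resets $\pi\leftarrow\sigma$, runs $\mathrm{Refine}(n)$, and then performs $\lceil\log_2(32K)\rceil$ halvings. If no clipped arc remains in $G(\mathbf x)$, it *succeeds* and returns $(\mathbf x,\pi,r/(16n))$. Otherwise it *fails*. Cancellations are never undone.

### 2.3. Algorithmic process

**Definition 2.** A certificate $(\mathbf x,\pi,\varepsilon)$ is *settled* if $\Delta(\mathbf x,\varepsilon)\ge4n\varepsilon$ or $16n\varepsilon\le r_M$.

Start with the given flow, $\pi=0$, and any positive $\varepsilon\ge\max_e|c_e|$. Then repeat the following *block*.

1. Compute a center $\sigma$. If $c^\sigma_e=0$ for every live arc, stop. Otherwise compute the radii.
2. If the current certificate is not settled, run a binary search on $\{0,\dots,M\}$, calling $\mathrm{Probe}(r_g)$ at the middle index $g$.
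   - If the probe fails, continue with the indices below $g$.
   - If it returns a certificate that is not settled, continue with the indices above $g$.
   - If it returns a settled certificate, adopt it and end the search.
3. Perform four halvings with $\tilde d=d$, divide $\varepsilon$ by $16$, and fix arcs according to (1).

A block is *complete* if it does not stop in Step 1. Unlike the Tighten steps of [6,7], ours does not improve the estimate of the optimality parameter in every phase. A probe gives up a valid certificate for the chance of a far better one.

### 2.4. Illustrative example: parallel arcs

Take two nodes joined by $m$ parallel arcs whose costs have widely different magnitudes. An optimal potential difference is the cost of the marginal arc, and only the bounds and the supply determine which arc that is. If $\varepsilon$ descends through the magnitudes in order, the arcs may be fixed one at a time.

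Here the center is a median of the costs. Once $\varepsilon$ is well below the distance from the median to the optimal potential difference, all arcs on the far side of the median can be fixed together. The probes locate this distance without visiting the magnitudes above it. In a general network, the center acts as a median on every cut at once.

## 3. Complexity analysis

Section 3.1 relates certificates to optimal potentials. Section 3.2 bounds the number of phases in a block, and Section 3.3 the number of blocks. The work within a phase is treated in Section 3.4.

### 3.1. Proximity

**Proposition 2.** *Let $\mathbf x$ be $\varepsilon$-optimal for $\pi$ and let $\mathbf x'$ be $\varepsilon$-optimal for $\pi'$. Then every path $P$ of $G(\mathbf x)$ satisfies $d^{\pi'}(P)\ge-3n\varepsilon$.*

**Proof.** Let $q:=\pi-\pi'$, so that $d_a^\pi-d_a^{\pi'}=q_j-q_i$ for $a=(i,j)$. An arc in the support of $\mathbf x'-\mathbf x$ has $d^\pi_a\ge-\varepsilon$ and $d^{\pi'}_a\le\varepsilon$, hence $q_j-q_i\ge-2\varepsilon$.

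Call the interval between two consecutive values of $q$ a *gap*, and call it *wide* if it is longer than $2\varepsilon$. No support arc descends across a wide gap. By flow conservation, none ascends across one either. By Proposition 1, an arc $a=(i,j)$ of $G(\mathbf x)$ that ascends across a wide gap therefore also belongs to $G(\mathbf x')$, and so $q_j-q_i\le d^\pi_a+\varepsilon$.

Let $P$ lead from $s$ to $t$. If $q_t>q_s$, each gap between these values is ascended by an arc of $P$. The gaps that are not wide have total length at most $2n\varepsilon$, and every term $d^\pi_a+\varepsilon$ is nonnegative. In all cases, then,
$$q_t-q_s\le2n\varepsilon+\sum_{a\in P}(d^\pi_a+\varepsilon).$$
It follows that $d^{\pi'}(P)=d^\pi(P)-(q_t-q_s)\ge-3n\varepsilon$. □

**Proposition 3.** *(a) An $\varepsilon$-optimal flow $\mathbf x$ is $\varepsilon$-optimal for $\sigma+p$, for some $p$ with values in $[0,\Delta(\mathbf x,\varepsilon)]$.*

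*(b) Every certificate satisfies $|\Delta(\mathbf x,\varepsilon)-D|\le3n\varepsilon$.*

**Proof.** (a) Let $p_j$ be the maximum of $-d^\sigma(P)-\varepsilon|P|$ over the paths of $G(\mathbf x)$ ending at $j$. The lengths $d^\sigma+\varepsilon$ admit no negative cycle, so $p_j\ge p_i-d^\sigma_a-\varepsilon$ for every residual arc $a=(i,j)$. This is the claim.

(b) Take $p$ from (a). Proposition 2, with the roles of the flows exchanged, shows that a path $P$ of $G(\mathbf x^*)$ from $s$ to $t$ has
$$d^\sigma(P)=d^{\sigma+p}(P)+p_s-p_t\ge-3n\varepsilon-\Delta(\mathbf x,\varepsilon).$$
Hence $D\le\Delta(\mathbf x,\varepsilon)+3n\varepsilon$. For the other inequality, apply (a) to $(\mathbf x^*,0)$ and argue in the same way with a path of $G(\mathbf x)$. □

The next statement shows that rule (1) carries out explicitly, up to a constant factor, the implicit arc fixing of [6,12].

**Proposition 4.** *Apply rule (1) to a certificate $(\mathbf x,\pi,\varepsilon)$.*

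*(a) Every arc that gets fixed has the same value in $\mathbf x$ as in every optimal solution.*

*(b) If $\mathbf x^*$ is $0$-optimal for $\pi'$ before the fixing, then every arc that stays live has $|c^{\pi'}_e|\le4n\varepsilon$.*

**Proof.** (a) By induction, an optimal solution $\mathbf x^\circ$ is a flow. If $x^\circ_e\ne x_e$, a copy of $e$ lies on a cycle $W$ of $G(\mathbf x)$ whose reverse is in $G(\mathbf x^\circ)$. Optimality gives $d(W)\le0$, so (1) holds and $e$ stays live.

(b) Let $a$ be a copy of $e$ on a cycle $W$ satisfying (1). Proposition 2, applied to the paths $a$ and $W-a$, gives
$$-3n\varepsilon\le d^{\pi'}_a=d(W)-d^{\pi'}(W-a)\le4n\varepsilon.\qquad\square$$

### 3.2. One block: $O(n\lambda^2)$ phases

**Proposition 5.** *Suppose that every set of at most $n$ copies has total violation at most $H\varepsilon$. Then $\mathrm{Refine}(H)$ ends with $\tilde d^\pi_a\ge-\varepsilon$ throughout $G(\mathbf x)$. In particular, a halving turns a lower bound of $-2\varepsilon$ into one of $-\varepsilon$.*

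**Proof.** We show that after $h$ phases every residual arc satisfies
$$\tilde d^\pi_a\ge-\max\{\varepsilon,\,(1-h/H)v_a\}.$$
This holds for $h=0$. A Cancel step preserves it, because new arcs have $\tilde d^\pi_a\ge d^\pi_a>0$.

The Tighten step changes the reduced cost of $a=(i,j)$ by $(L_j-L_i)/H$, and all levels lie in $[0,H\varepsilon]$. If $a$ is admissible, acyclicity gives $L_j\ge L_i+v_a$, so $a$ gains at least $v_a/H$. Otherwise $a$ starts from $\tilde d^\pi_a\ge d^\pi_a\ge0$ and loses at most $\varepsilon$. In both cases the inequality holds for $h+1$. □

**Proposition 6.** *For every radius $r$, $\mathrm{Probe}(r)$ takes $O(n\lambda)$ phases. If it succeeds, it returns a certificate. If $r\ge D$, it succeeds from any starting flow.*

**Proof.** The number of phases is $n+2n\lceil\log_2(32K)\rceil=O(n\lambda)$. At most one copy of each live arc has negative reduced cost, so summing over all copies gives
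$$\sum_a\max\{0,-\tilde d^\sigma_a\}=\sum_{e\in E}\min\{|c^\sigma_e|,2r\}\le2rF(r)\le2rK. \tag{2}$$
By Proposition 5, $\mathrm{Refine}(n)$ achieves $\tilde d^\pi\ge-2rK/n$ on $G(\mathbf x)$. The halvings improve this to
$$\tilde d^\pi_a\ge-r/(16n)\qquad\forall a\in G(\mathbf x). \tag{3}$$
On success we have $\tilde d=d$ on $G(\mathbf x)$, so the output is a certificate.

Now let $r\ge D$. By Proposition 3(a), $\mathbf x^*$ is $0$-optimal for some $\tau=\sigma+p$ with $0\le p\le r$. Every clipped copy $a$ has $d_a^\tau\le\tilde d^\tau_a\le-2r+r=-r$, and is therefore missing from $G(\mathbf x^*)$.

Suppose that a clipped copy remains in $G(\mathbf x)$. By Proposition 1, it lies on a cycle $W$ of $G(\mathbf x)$ whose reverse is in $G(\mathbf x^*)$. The unclipped arcs of $W$ have $\tilde d^\tau=d^\tau\le0$, and the clipped ones have $\tilde d^\tau\le-r$. Thus $\tilde d(W)\le-r$, whereas (3) gives $\tilde d(W)\ge-r/16$. This is a contradiction. □

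Consecutive radii can be arbitrarily far apart. Nevertheless, the error cannot lie deep inside the interval between them.

**Proposition 7.** *We have $D\le r_0$, and either $D=0$ or $D\ge\gamma$. Let $g^*$ be the largest index with $r_{g^*}\ge D$. Then $g^*=M$ or $r_{g^*}<2D$.*

**Proof.** All claims are clear if $D=0$. Otherwise, take a path of $G(\mathbf x^*)$ with $d^\sigma(P)=-D$. Its negative arcs come from distinct live arcs, and their absolute reduced costs sum to at least $D$. Each of these values is at most $D$, since a single arc is a path. This gives $\gamma\le D\le r_0$.

Each of these arcs contributes $|c_e^\sigma|/(2D)$ to $F(D)-F(2D)$, and no arc contributes a negative amount. Hence $F(D)-F(2D)\ge1/2$. If $g^*<M$, then $\gamma\le r_{g^*+1}<D$, and so
$$F(r_{g^*})=F(r_{g^*+1})-\tfrac12>F(D)-\tfrac12\ge F(2D).$$
Therefore $r_{g^*}<2D$. □

**Proposition 8.** *Step 2 ends with a settled certificate after $O(\lambda)$ probes, and it increases $\varepsilon$ by a factor of at most $7$. A block takes $O(n\lambda^2)$ phases.*

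**Proof.** Assume that the incoming certificate, with parameter $\varepsilon'$, is not settled. By Proposition 6, a failure at $g$ implies $g>g^*$.

Consider a success at $g\ge g^*$, so that $\varepsilon=r_g/(16n)$. If $g=M$, the certificate is settled. Otherwise $g^*<M$, so $r_g<2D$, and Proposition 3(b) gives $\Delta(\mathbf x,\varepsilon)\ge D-3n\varepsilon>5n\varepsilon$. The certificate is again settled. A success that is not settled therefore implies $g<g^*$.

It follows that the search never discards $g^*$, and it ends at the latest when it probes $g^*$. This takes $O(\log(M+2))=O(\lambda)$ probes.

Since the incoming certificate is not settled, we have $r_M<16n\varepsilon'$ and, by Proposition 3(b), $D<7n\varepsilon'$. The outgoing certificate has $16n\varepsilon\le r_M$ or $D\ge\Delta(\mathbf x,\varepsilon)-3n\varepsilon\ge n\varepsilon$. Either way $\varepsilon<7\varepsilon'$. Finally, each probe takes $O(n\lambda)$ phases and Step 3 takes $8n$. □

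### 3.3. Outer loop: $O(n\lambda)$ blocks

Consider the first $B$ complete blocks. Let $E_b$ be the set of live arcs at the start of block $b$, and let $\rho_b$ be the value of $n\varepsilon$ at the end of its Step 2. Step 3 divides $\varepsilon$ by $16$, so Propositions 8 and 4(b) give
$$\rho_{b+1}\le\rho_b/2,\qquad\qquad |c^*_e|\le\rho_b/4\quad\forall e\in E_{b+1}. \tag{4}$$

Block $b$ charges each arc $e\in E_b$ the amount
$$z_{b,e}:=\min\{|c^*_e|/\rho_b,\,1\},$$
and we set $z_{b,e}:=0$ for $e\notin E_b$. The last of these blocks in which $e$ is live charges it at most $1$. By (4), the earlier ones charge at most $\frac14+\frac18+\cdots$ in total. Thus
$$\sum_{b=1}^B z_{b,e}\le2\qquad\forall e\in A. \tag{5}$$

If each block merely collected a constant charge, (5) would give $O(m)$ blocks. We show that a block collects much more, unless its charges fall on arcs of small cuts. The following weights account for such arcs. Here a *cut* of $E_b$ is the set of its arcs with exactly one end in a given node set.

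**Proposition 9** (after [4,9]). *There are weights $w_e>0$ with $\sum_{e\in A}w_e\le n(1+\ln\kappa)$ such that, for every $b\le B$, each arc of a cut $\delta$ of $E_b$ has $w_e\ge1/|\delta|$.*

**Proof.** Scan the arcs of $E_B$ first, then those of $E_{B-1}\setminus E_B$, and so on. Put each arc into the first of the forests $T_1,T_2,\dots$ in which it closes no undirected cycle. Set $w_e:=1/f$ for $e\in T_f$. Each forest has fewer than $n$ arcs and $m\le\kappa n$, so the total weight is at most $n(1+\frac12+\dots+\frac1\kappa)$.

Let $e\in E_b\cap T_f$. All arcs scanned before $e$ belong to $E_b$, and they connect the ends of $e$ within each of $T_1,\dots,T_{f-1}$. A cut of $E_b$ that contains $e$ therefore has at least $f$ arcs. □

**Proposition 10.** *Every complete block $b\le B$ satisfies at least one of the following:*

*(i) $\sum_e w_ez_{b,e}\ge1/2$;*

*(ii) $\sum_e z_{b,e}\ge\kappa/3$;*

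*(iii) the next block stops in Step 1.*

**Proof.** Let $\sigma$ be the center of the block. Put $\rho:=\rho_b$ and $p:=\pi^*-\sigma$. For $e=(i,j)\in E_b$, write $p_e:=p_j-p_i$, so that $c^*_e=c^\sigma_e+p_e$. Call $e$ *concordant* if $c^\sigma_ep_e\ge0$. A concordant arc has $|p_e|\le|c^*_e|$, hence
$$\min\{|p_e|,\rho\}\le\rho\, z_{b,e}. \tag{6}$$

For real $\theta$, let $\delta_\theta$ be the cut of $E_b$ defined by $\{i:p_i>\theta\}$. Raise $\sigma$ on this node set by a small $\eta>0$. Then $|c^\sigma_e|$ increases by $\eta$ on the concordant arcs of $\delta_\theta$, decreases by $\eta$ on its other arcs, and is unchanged elsewhere. Since $\sigma$ is a center,
$$\text{at least half of the arcs of }\delta_\theta\text{ are concordant.} \tag{7}$$
Note also that $e$ belongs to $\delta_\theta$ for $\theta$ in an interval of length $|p_e|$.

*Case 1: two nodes $s,t$ in the same undirected component of $(N,E_b)$ have $p_t\ge p_s+\rho$.* For $\theta\in[p_s,p_s+\rho)$, the cut $\delta_\theta$ is nonempty. By (7) and Proposition 9, its concordant arcs have total weight at least $1/2$. Integrating over these $\theta$ and using (6) yields
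$$\frac\rho2\le\sum_{e\text{ concordant}}w_e\min\{|p_e|,\rho\}\le\rho\sum_ew_ez_{b,e},$$
which is (i).

*Case 2: $p$ varies by less than $\rho$ on each component.* A path $P$ of $G(\mathbf x^*)$ from $s$ to $t$ has $d^\sigma(P)=d^{\pi^*}(P)+p_s-p_t>-\rho$, so $D<\rho$. By Proposition 3(b), the certificate at the end of Step 2 has $\Delta<4\rho$. As it is settled, $16\rho\le r_M$.

Suppose first that $k\ge\kappa$. Integrate (7) over all $\theta$, and then use $|p_e|<\rho$ together with (6):
$$\sum_{e\in E_b}|p_e|\le2\sum_{e\text{ concordant}}|p_e|\le2\rho\sum_ez_{b,e}.$$
Since $|c^\sigma_e|\le|c^*_e|+|p_e|$, we obtain
$$\kappa=F(r_M)\le F(\rho)\le\sum_{e\in E_b}\bigl(z_{b,e}+|p_e|/\rho\bigr)\le3\sum_ez_{b,e},$$
which is (ii).

Suppose now that $k<\kappa$. Then $D<\rho<r_M=\gamma$, so $D=0$ by Proposition 7. This means that $\mathbf x^*$ is $0$-optimal for $\sigma$. By Proposition 4(b), every arc that survives Step 3 has $|c^\sigma_e|\le\rho/4<\gamma$, that is, $c_e^\sigma=0$. The next center therefore has objective value zero, which is (iii). □

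**Theorem 1.** *Consider a network with $m\ge n$ and arbitrary real data that has an optimal solution. From any feasible solution, and whichever cycles the Cancel steps select, the blind algorithm of Section 2.3 stops at an optimal solution after $O(n^2\lambda^3)$ phases and $O(mn^2\lambda^3)$ cancellations.*

**Proof.** By (5) and Proposition 9, at most $4n(1+\ln\kappa)$ of the first $B$ complete blocks satisfy (i). By (5), at most $6m/\kappa\le6n$ satisfy (ii). At most one satisfies (iii). Hence
$$B\le4n\ln\kappa+10n+1=O(n\lambda).$$
The algorithm therefore stops, and Proposition 8 bounds the number of phases. Each phase has at most $m$ cancellations.

At termination, all live arcs have zero reduced cost. All flows then have the same cost, and $\mathbf x^*$ is one of them. Finally, levels, centers, radii, $\Delta$, the success of a probe and rule (1) are all computed from costs and sets of residual arcs. The algorithm is thus blind. □

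### 3.4. Bottleneck management

#### 3.4.1. Phase base

Time is counted in arithmetic operations and comparisons. A Cancel step can be performed in $O(m\log n)$ time with dynamic trees [7, Section 4], [13].

**Theorem 2.** *Under the assumptions of Theorem 1, the algorithm can be implemented in $O(mn^2\lambda^3\log n+m^2)$ time. The second term can be dropped when $m=O(n^2)$.*

**Proof.** Levels take $O(m)$ time in topological order. The radii are found by sorting the values $|c^\sigma_e|$ and scanning them.

Given a certificate, the lengths $d^\pi+\varepsilon$ are nonnegative. One run of Dijkstra's algorithm with initial labels $\pi_i-\sigma_i$ gives $\Delta$, and $n$ runs decide (1) for all arcs. These costs are within the $O(mn\log n)$ time allowed for the phases of a single halving.

It remains to compute the centers. Consider the auxiliary problem of minimizing $\sum_{e\in E}c_ey_e$ over the circulations with $-1\le y_e\le1$. Its dual maximizes $-\sum_{e\in E}|c^\sigma_e|$, so its optimal potentials are the centers.

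Start from $\sigma=0$ and $y_e=-\operatorname{sign}c_e$. The total excess is at most $m$, so the successive shortest path algorithm [1, Section 9.7] solves the problem with at most $m$ Dijkstra runs. Deleting an arc later creates at most one unit of excess, which one further run removes. The auxiliary problem stays feasible because $y=0$ is a solution. All centers together thus cost $O(m(m+n\log n))$ time. □

#### 3.4.2. Iteration base

The improvement does not depend on abandoning minimum mean cycles. It is enough to clip the costs given to the pricing problem.

**Theorem 3.** *Under the assumptions of Theorem 1, there is a blind algorithm that reaches optimality in $O(mn^2\lambda^3)$ cancellations, in which every canceled cycle has negative true cost and minimum mean for the current surrogate costs.*

**Proof.** We replace each call of Refine by MMCC on the costs $\tilde d$. Since $d\le\tilde d$, the canceled cycles have negative true cost. The proof of Theorem 1 uses only the bound on $\tilde d^\pi$ that each call delivers, so it suffices to reach that bound within $mn$ cancellations. If no negative cycle for $\tilde d$ remains at some point, suitable potentials give $\tilde d^\pi\ge0$ and the call is finished.

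Let $-\varepsilon<0$ be the minimum cycle mean. Choose $\pi$ with $\tilde d^\pi\ge-\varepsilon$ on $G(\mathbf x)$, using shortest paths for the lengths $\tilde d+\varepsilon$. Cancel minimum mean cycles as long as all their arcs have $\tilde d^\pi_a<0$. The reverse of such an arc has surrogate reduced cost at least $-d_a^\pi\ge-\tilde d^\pi_a>0$. So the lower bound persists, and there are at most $m$ such cancellations.

The next minimum mean cycle $W$ contains a nonnegative arc. If its mean is $-\varepsilon'<0$, we obtain the tighter jump factor of [6,12],
$$\varepsilon'\le(1-1/|W|)\,\varepsilon, \tag{8}$$
and we begin a new group of cancellations with new potentials. Since $|W|\le n$, any $n$ consecutive groups halve $\varepsilon$.

For the first call of a probe, (2) gives $|W|\varepsilon'\le2rK$. Then (8) implies $1/\varepsilon'\ge1/\varepsilon+1/(2rK)$. After $n$ groups we have $\varepsilon\le2rK/n$, as required. □

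### 3.5. Summary and observations

Table 1 compares the bounds. Since $\lambda^3=O(m/n)$, the last row is never worse than the others.

**Table 1.** Bounds for arbitrary real costs, with $n\le m=O(n^2)$ and $\lambda=\log_2(2m/n)$.

| Algorithm | Phases | Cancellations | Runtime |
|---|---|---|---|
| MMCC [7,12] | $\Theta(mn)$ | $\Theta(m^2n)$ | $O(m^3n^2)$ |
| Cancel-and-Tighten [7] | $O(mn\log n)$ | $O(m^2n\log n)$ | $O(m^2n\log^2n)$ |
| Cancel-and-Tighten as stated in [6] | $O(mn)$ | $O(m^2n)$ | $O(m^2n\log n)$ |
| Theorems 1 and 2 | $O(n^2\lambda^3)$ | $O(mn^2\lambda^3)$ | $O(mn^2\lambda^3\log n)$ |

**Remark.** Our proofs do not use the third row, which is [6, Theorem 6]. We could not confirm the step of its proof in which a bound on the cost of a cycle is applied to the length of an admissible path. Theorems 1 and 2 show independently that its bounds are attainable, with a different Tighten step.

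**A limit for blind rules.** Each of our blocks spends at least $n$ phases. No deterministic blind rule avoids a cost of this order, even when there is a single nonzero arc cost.

**Proposition 11.** *For every deterministic blind Tighten rule and every $n\ge4$, there are a maximum flow instance on $n$ nodes and a choice of canceled cycles for which at least $n-2$ phases are needed.*

**Proof.** Take nodes $s$, $t$ and a set $X_0$ of $n-2$ further nodes. Include all arcs from $s$ to $X_0$, within $X_0$, and from $X_0$ to $t$, at cost $0$. Add the arc $(t,s)$ at cost $-1$. Lower bounds and the initial flow are zero.

We decide the capacities during the run. An *open* arc behaves as if it were uncapacitated. To *close* an arc is to give it a capacity one unit above the largest flow it has carried so far, which is consistent with the run up to that point. We maintain that after $h$ phases the open arcs are:

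- the arc $(t,s)$ and a path $s=i_0,\dots,i_h$;
- all arcs from $i_h$ to $X_h$, within $X_h$, and from $X_h$ to $t$, where $X_h:=X_0\setminus\{i_1,\dots,i_h\}$.

When the rule announces $\pi$ for phase $h+1$, let $i_{h+1}$ minimize $\pi$ over $X_h$. Close the open arcs that are not on the list for $h+1$. A negative cycle made of forward copies of open arcs must use $(t,s)$, and hence an arc from $i_{h+1}$ to $X_{h+1}$. No such arc is admissible. Every admissible cycle therefore has finite residual capacity, and the Cancel step can be completed without closing anything else.

After $n-3$ phases, close all remaining arcs. Since $X_{n-3}\ne\emptyset$, their forward copies still contain a residual cycle of cost $-1$. The flow is not yet optimal. □

## 4. Conclusion

The worst case of $mn$ phases belongs to minimum mean pricing on the original costs, and not to blind cycle canceling as such. Restarting the potentials from a least absolute deviations fit lets the algorithm pass over many cost scales at once. As a result, $O(n\log(2m/n))$ blocks suffice, and the number of arcs enters the phase count only through logarithms.

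The best worst-case number of phases for deterministic blind rules lies between $n-2$ and $O(n^2\log^3n)$ on networks without parallel arcs. Closing this gap remains open. We also do not know whether recentering can lower the $O(m^2n\log n)$ pivot bound of the primal network simplex algorithm [11], where the cycles available to a probe are restricted by the basis.
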